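# On the Prompt-Order Bound for In-context Learning with Positional Encoding: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer with positional encoding (PE) may change its in-context prediction when the examples are reordered. The main theorem of *On the Effect of Positional Encoding for In-context Learning in Transformers* bounds the expected change by $\mathcal O(k/N)$ for linear regression with one-hot PE, when $k$ of the $N$ examples move. We prove this bound with one cancellation and one variance computation: the change is exactly linear in the moved examples, and hence Gaussian. The argument keeps the original constant, holds in every finite dimension, removes the second-order term, and replaces $k$ by $\sqrt k$, which is sharp. We also show that the printed hypotheses need two corrections. Equally short arguments give the companion bounds for rotary encoding and first order difference equations.

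## 1 Introduction

Language models can solve a new task from examples placed in the prompt, an ability called in-context learning (ICL) (Brown et al., 2020). Their answers can depend strongly on the order of those examples (Lu et al., 2022). In an unmasked attention layer, this dependence comes entirely from the positional encoding.

The paper named in the abstract, cited below as [PE], quantifies the effect for a linear attention layer. Suppose the weights distinguish positions by at most $\epsilon$. Its main result, Theorem 3.1, says that moving $k$ of $N$ Gaussian regression examples in dimension $d$ changes the prediction in expectation by at most

$$C_1\frac{k\sqrt d}{N}\epsilon+\frac{2k}{N}\epsilon^2\qquad(d,N\to\infty).\tag{1}$$

The proof in [PE] is the only one we know. It expands a single swap in coordinates and bounds the result by a $\chi$-distributed variable. It then factors a general permutation into cycles and transpositions, and estimates the mean of the $\chi$ distribution with the Legendre duplication formula and Stirling's approximation. None of these steps is needed if the whole permutation is applied at once.

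Our contributions are the following.

- We prove (1) from a single identity, with $\sqrt k$ in place of $k$, no $\epsilon^2$ term and no limit (Theorem 3.1). No result of [PE] is used.
- We settle the hypotheses. As printed, the theorem of [PE] can fail when the weight gap in its assumption is zero, or when the regression vector is unrestricted (Proposition 3.1). For regression vectors of the size considered in [PE], we obtain (1) under the assumption that its proof uses. We also obtain it under the printed assumption whenever that gap is nonzero (Corollary 3.1).
- We extend the bound to several heads followed by an MLP, and give short proofs for rotary encoding and difference equations (Corollary 3.2, Theorems 3.2 and 3.3).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Transformers

**Definition 2.1.** *(Linear attention)* Given tokens $\boldsymbol h_1,\dots,\boldsymbol h_{N+1}\in\mathbb R^D$ and weights $Q,K,V\in\mathbb R^{D\times D}$, the output at the last token is

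$$\boldsymbol h_{N+1}^+=\boldsymbol h_{N+1}+\frac1{N+1}\sum_{i=1}^{N+1}\langle Q\boldsymbol h_{N+1},K\boldsymbol h_i\rangle\,V\boldsymbol h_i.\tag{2}$$

The prediction is coordinate $d+1$ of this vector. This single-head layer is the model for which [PE] derives (1).

### 2.2 Positional Encoding

**One-hot PE.** A content vector $\boldsymbol z\in\mathbb R^{d+1}$ at position $i$ becomes the token $[\boldsymbol z;\boldsymbol p_i;\boldsymbol 0]$, where $\boldsymbol p_i$ is the $i$-th standard basis vector of $\mathbb R^{N+1}$.

**Rotary PE (RoPE).** The token is $\boldsymbol z$ itself, and the score in (2) becomes $\langle Q\boldsymbol h_{N+1},\mathcal R_{i-N-1}K\boldsymbol h_i\rangle$ (Su et al., 2024). We use only that the matrices $\mathcal R_n$ are orthogonal.

### 2.3 In-context Learning

The regression examples are $\boldsymbol z_j=[\boldsymbol x_j;\boldsymbol w^\top\boldsymbol x_j]$ for $j\in[N]$, with independent $\boldsymbol x_j\sim\mathcal N(\boldsymbol 0,\frac12I_d)$. The query $\boldsymbol z_{N+1}=[\boldsymbol x_{N+1};0]$ is fixed and stays at position $N+1$.

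A permutation $\tau$ of $[N]$ sends example $j$ to position $\tau(j)$. Its *degree* $k$ is the number of indices it moves. We write $\Delta y_{N+1}$ for the prediction on the permuted prompt minus the prediction on the original prompt.

## 3 Main Results

We first isolate the part of the prediction that depends on order, and then bound it for each task.

### 3.1 High Level Approach

With one-hot PE, the prediction depends on the weights through two vectors. Split them in the same way as a token:

$$K^\top Q\boldsymbol h_{N+1}=[\boldsymbol g;a_1;\dots;a_{N+1};*],\qquad V^\top\boldsymbol e_{d+1}=[\boldsymbol v;b_1;\dots;b_{N+1};*],\tag{3}$$

where $\boldsymbol g,\boldsymbol v\in\mathbb R^{d+1}$. Example $j$ at position $i$ then contributes to coordinate $d+1$ of the sum in (2) the amount

$$(\boldsymbol g^\top\boldsymbol z_j+a_i)(\boldsymbol v^\top\boldsymbol z_j+b_i)=\underbrace{(\boldsymbol g^\top\boldsymbol z_j)(\boldsymbol v^\top\boldsymbol z_j)}_{\text{example only}}+\underbrace{a_ib_i}_{\text{position only}}+(b_i\boldsymbol g+a_i\boldsymbol v)^\top\boldsymbol z_j.\tag{4}$$

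Every ordering uses each example once and each position once. Only the last term can therefore detect the order, and it is linear in the data.

### 3.2 PE Effect on Linear Regression

#### 3.2.1 One-hot PE

Define

$$C_1=\|\boldsymbol g\|+\|\boldsymbol v\|,\qquad \rho=\max_{i,j\in[N]}\max\{|a_i-a_j|,\,|b_i-b_j|\}.$$

Both depend only on $\boldsymbol x_{N+1},Q,K,V$. The number $C_1$ is the constant in the proof of [PE], once the row index is corrected as in Remark 3.1.

**Assumption 3.1.** *Changing the position of an example changes its score and its value by at most $\epsilon$. That is, $\rho\le\epsilon$.*

> **Theorem 3.1.** *For all weights, every $\boldsymbol w\in\mathbb R^d$ and every permutation of degree $k$, the change $\Delta y_{N+1}$ is a centered Gaussian variable, and*
>
> $$\mathbb E|\Delta y_{N+1}|\le\frac{C_1\rho}{N+1}\sqrt{\frac{k(1+\|\boldsymbol w\|^2)}{\pi}}.\tag{5}$$
>
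> *In particular, let Assumption 3.1 hold, and let $\boldsymbol w$ be fixed or independent of the $\boldsymbol x_j$, with $\mathbb E\|\boldsymbol w\|^2\le2d$. Then for all $d$ and $N$,*
>
> $$\sup_{\deg\tau=k}\mathbb E|\Delta y_{N+1}|\le C_1\frac{\sqrt{kd}}{N}\epsilon\le C_1\frac{k\sqrt d}{N}\epsilon+\frac{2k}{N}\epsilon^2.\tag{6}$$

The proof is in Appendix B. In [PE] the conclusion is written with a limit arrow, and what its proof derives is an asymptotic upper bound. Inequality (6) implies that bound. The condition on $\boldsymbol w$ covers both cases that occur there: $\|\boldsymbol w\|=1$, which is implicit when its proof gives the labels the variance of a feature, and $\boldsymbol w\sim\mathcal N(\boldsymbol 0,I_d)$, which its experiments use.

**Remark 3.1.** Put $R=Q^\top K$. The assumption printed in [PE] is $\epsilon_0\le\epsilon$, where

$$\epsilon_0=\max\{|R_{d+N+1,d+2}-R_{d+N+1,d+3}|,\ |V_{d+1,d+2}-V_{d+1,d+3}|\}.$$

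The proof there treats these two gaps as $|a_1-a_2|$ and $|b_1-b_2|$, and then applies the same bound to every pair of positions. What it uses is thus our Assumption 3.1. The two assumptions are not equivalent. The printed one concerns only positions 1 and 2. Moreover,

$$a_i=R_{d+N+2,\,d+1+i}+\sum_{l=1}^d x_{N+1}^l\,R_{l,\,d+1+i},$$

so the printed one omits the sum over $l$, and its row index is off by one.

Since (5) assumes nothing about the weights, it also applies under the printed assumption.

> **Corollary 3.1.** *Replace Assumption 3.1 by the printed assumption $\epsilon_0\le\epsilon$. If $\epsilon_0\ne0$, then (6) holds with $C_1\rho/\epsilon_0$ in place of $C_1$.*

This constant may be large, but it depends only on $\boldsymbol x_{N+1},Q,K,V$, as the statement in [PE] requires. The next result shows that the remaining restrictions cannot be dropped.

> **Proposition 3.1.** *Let $d\ge1$ and $N\ge3$.*
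>
> *(a) There are weights with $\epsilon_0=0$ for which a single swap makes $\mathbb E|\Delta y_{N+1}|$ arbitrarily large.*
>
> *(b) For every $\epsilon>0$, there are weights with $\rho=\epsilon_0=\epsilon$ for which, under a single swap, $\mathbb E|\Delta y_{N+1}|$ is unbounded in $\boldsymbol w$.*
>
> *(c) For every $\boldsymbol w$ and every even $k$ with $2\le k\le N$, equality is attained in (5) with $C_1\rho>0$.*

The cancellation also survives in a full block. Suppose the updates of $M$ linear heads are added in (2), and the result passes through the ReLU MLP $\boldsymbol h\mapsto\boldsymbol h+W_2\sigma(W_1\boldsymbol h)$. Define $\boldsymbol g_m$ and $a_{m,i}$ for head $m$ by (3). Let $V_m'$ consist of the first $d+1$ columns of $V_m$, and let $\boldsymbol b_{m,i}$ be its column $d+1+i$. Whole columns now matter, because the MLP can read every coordinate.

> **Corollary 3.2.** *Suppose $|a_{m,i}-a_{m,j}|\le\epsilon$ and $\|\boldsymbol b_{m,i}-\boldsymbol b_{m,j}\|\le\epsilon$ for all $m$ and all $i,j\in[N]$. For every $\boldsymbol w$ and every permutation of degree $k$, the block's prediction satisfies*
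>
> $$\mathbb E|\Delta y_{N+1}|\le\frac{C\epsilon}{N+1}\sqrt{\frac{k(1+\|\boldsymbol w\|^2)}2},\qquad C=(1+\|W_1\|\|W_2\|)\sum_{m=1}^M\big(\|\boldsymbol g_m\|+\|V_m'\|_F\big).$$

#### 3.2.2 RoPE

With RoPE the quadratic terms do not cancel, but we can still compare each example with itself in its new position. As before, $\boldsymbol v$ is row $d+1$ of $V$, written as a column.

> **Theorem 3.2.** *With RoPE, for all weights, every $\boldsymbol w$ and every permutation of degree $k$,*
>
> $$\mathbb E|\Delta y_{N+1}|\le\|K\|\,\|Q\boldsymbol z_{N+1}\|\,\|\boldsymbol v\|\,\frac{k(1+\|\boldsymbol w\|^2)}{N+1}.$$

When $\mathbb E\|\boldsymbol w\|^2\le2d$, this implies the bound $C_{\rm RoPE}\,kd^3/N$ in Theorem 3.2 of [PE], with $C_{\rm RoPE}=3\|K\|\|Q\boldsymbol z_{N+1}\|\|\boldsymbol v\|$.

### 3.3 PE Effect on First Order Difference Equations

Return to one-hot PE, with $\boldsymbol z_j=[\boldsymbol x_j;0]$ and $\boldsymbol x_j=A\boldsymbol x_{j-1}+\boldsymbol c$ for $j\in[N]$. As in the proof of Theorem 3.3 of [PE], the query has zero content and the prediction is the first $d$ coordinates of (2). Write $\Delta\boldsymbol x_{N+1}$ for its change. For $r\in[d]$, let $\boldsymbol v_r$ and $\rho_r$ be defined like $\boldsymbol v$ and $\rho$, using row $r$ of $V$. Put $C_2=\|\boldsymbol g\|+\max_r\|\boldsymbol v_r\|$.

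> **Theorem 3.3.** *If $\rho_r\le\epsilon$ for all $r\in[d]$, then every trajectory satisfies*
>
> $$\|\Delta\boldsymbol x_{N+1}\|\le\frac{C_2\sqrt d\,\epsilon}{N+1}\sum_{j:\,\tau(j)\ne j}\|\boldsymbol x_j\|.$$
>
> *If also $\boldsymbol x_0\sim\mathcal N(\boldsymbol 0,\frac12I_d)$, $\|A\|\le1$, $\boldsymbol c=\boldsymbol 0$ and $\deg\tau=k$, then $\mathbb E\|\Delta\boldsymbol x_{N+1}\|\le C_2\,kd\,\epsilon/N$.*

The restrictions $\|A\|=1$ and $\boldsymbol c=\boldsymbol 0$ are imposed inside the proof in [PE]. We list ours as hypotheses.

## 4 Conclusion

In a linear attention layer with one-hot PE, reordering the prompt changes only the terms that pair an example with a position. These terms are linear in the data, so the bound of [PE] follows from the variance of a Gaussian sum. At a fixed positional gap, the worst-case rate for regression is $\sqrt k/N$.

Our results concern one layer or block. We do not treat the multilayer constructions of [PE] (its Corollary 3.1 and Theorem 3.4). Nor do we predict the growth in $k$ for the trained 12-layer models in its experiments.

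## A Related Work

**In-context Learning.** The closest work is [PE], to which the problem, the setting and the constant $C_1$ are due. Its calculation for one swap already pairs the two occurrences of an example, so that the terms quadratic in the data drop out. We make this comparison for the whole permutation, note that the position-only terms cancel too, and keep the resulting identity exact.

Li et al. (2023) prove that replacing one example changes the output of a normalized softmax Transformer with bounded inputs by $\mathcal O(1/N)$. Repeating their bound gives $\mathcal O(k/N)$ in that model, but without a factor that vanishes with the positional gap. Chen et al. (2023) study experimentally how PE breaks permutation invariance in regression.

**Positional Encoding.** Expanding an attention score into content, position and mixed terms is standard (Dai et al., 2019; Ke et al., 2021). The qualitative observation that the mixed terms cause order sensitivity appears in [DP]. Equation (4) applies the same kind of expansion to the product of a score and a value. Huang et al. (2026) give exact formulas for the response of a softmax head to positional edits under RoPE.

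## B Proofs for Section 3.2

**Proof of Theorem 3.1.** Sum (4) over $j\in[N]$, once with $i=\tau(j)$ and once with $i=j$, and subtract. The example-only terms cancel. The position-only terms cancel because $\tau$ is a bijection. The residual term and the query's own summand in (2) are the same for both prompts. Hence

$$(N+1)\,\Delta y_{N+1}=\sum_{j=1}^N\boldsymbol u_j^\top\boldsymbol z_j,\qquad \boldsymbol u_j=(b_{\tau(j)}-b_j)\,\boldsymbol g+(a_{\tau(j)}-a_j)\,\boldsymbol v.\tag{7}$$

The vectors $\boldsymbol u_j$ are deterministic, at most $k$ of them are nonzero, and $\|\boldsymbol u_j\|\le C_1\rho$.

Write $\boldsymbol z_j=B\boldsymbol x_j$ with $B=[I_d;\boldsymbol w^\top]$. Since $B^\top B=I_d+\boldsymbol w\boldsymbol w^\top$, we have $\|B\|^2=1+\|\boldsymbol w\|^2$. By independence, the sum in (7) is a centered Gaussian with variance

$$s^2=\frac12\sum_{j=1}^N\|B^\top\boldsymbol u_j\|^2\le\frac k2\,C_1^2\rho^2\,(1+\|\boldsymbol w\|^2).\tag{8}$$

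Its mean absolute value is $s\sqrt{2/\pi}$, which gives (5). For (6), average over $\boldsymbol w$ and use $\mathbb E\sqrt{1+\|\boldsymbol w\|^2}\le\sqrt{1+2d}\le\sqrt{\pi d}$. $\square$

**Proof of Corollary 3.1.** Assumption 3.1 always holds with $\rho$ in the role of $\epsilon$, so (6) gives the bound $C_1\rho\sqrt{kd}/N$. Now use $\rho\le(\rho/\epsilon_0)\,\epsilon$. $\square$

**Proof of Proposition 3.1.** Take $Q=I$, and let all unspecified entries of $K$ and $V$ be zero. Coordinate $d+N+2$ of the query token is $1$, and coordinate $d+N+1$ is $0$.

(a) Set $K_{d+N+2,1}=1$ and $V_{d+1,d+4}=t$. Then $\epsilon_0=0$, $\boldsymbol g=\boldsymbol e_1$, $\boldsymbol v=\boldsymbol 0$, $b_1=0$ and $b_3=t$. For $\tau=(1\,3)$, the sum in (7) is $t(x_1^1-x_3^1)\sim\mathcal N(0,t^2)$, and $t$ is arbitrary.

Extending the printed assumption to all pairs of positions and correcting its row index would not be enough. With $K_{1,d+2}=t$ and $V_{d+1,1}=1$ instead, all those gaps vanish. Yet for $\tau=(1\,2)$ the sum in (7) is $t\,x_{N+1}^1(x_2^1-x_1^1)$.

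(b) Set $K_{d+N+1,d+2}=K_{d+N+2,d+2}=\epsilon$ and $V_{d+1,d+1}=1$. Then $\rho=\epsilon_0=\epsilon$. For $\tau=(1\,2)$, the sum in (7) is $\epsilon\,\boldsymbol w^\top(\boldsymbol x_2-\boldsymbol x_1)\sim\mathcal N(0,\epsilon^2\|\boldsymbol w\|^2)$.

(c) Choose a unit vector $\boldsymbol u$ with $\|B^\top\boldsymbol u\|=\|B\|$. Fill row $d+N+2$ of $K$ and row $d+1$ of $V$ so that $\boldsymbol g=\boldsymbol v=\boldsymbol u$ and $a_i=b_i=(i\bmod 2)$. Then $C_1=2$ and $\rho=1$. For $\tau=(1\,2)(3\,4)\cdots(k-1\ \,k)$ we have $\boldsymbol u_j=\pm2\boldsymbol u$ for all $j\le k$, so (8) is an equality. $\square$

**Proof of Corollary 3.2.** Apply (7) to each head and each output coordinate. The attention output changes by $\frac1{N+1}\sum_jU_jB\boldsymbol x_j$, where

$$U_j=\sum_{m=1}^M\Big[(\boldsymbol b_{m,\tau(j)}-\boldsymbol b_{m,j})\,\boldsymbol g_m^\top+(a_{m,\tau(j)}-a_{m,j})\,V_m'\Big].$$

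At most $k$ of these matrices are nonzero, and $\|U_j\|_F\le\epsilon\sum_m(\|\boldsymbol g_m\|+\|V_m'\|_F)$. Independence gives

$$\mathbb E\Big\|\sum_jU_jB\boldsymbol x_j\Big\|^2=\frac12\sum_j\|U_jB\|_F^2\le\frac k2\,(1+\|\boldsymbol w\|^2)\max_j\|U_j\|_F^2.$$

The MLP is $(1+\|W_1\|\|W_2\|)$-Lipschitz, so the Cauchy–Schwarz inequality finishes the proof. $\square$

**Proof of Theorem 3.2.** Subtracting the two predictions example by example gives

$$(N+1)\,\Delta y_{N+1}=\sum_{j:\,\tau(j)\ne j}(\boldsymbol r_j^\top\boldsymbol z_j)(\boldsymbol v^\top\boldsymbol z_j),\qquad \boldsymbol r_j=K^\top(\mathcal R_{\tau(j)-N-1}-\mathcal R_{j-N-1})^\top Q\boldsymbol z_{N+1}.$$

Orthogonality gives $\|\boldsymbol r_j\|\le2\|K\|\|Q\boldsymbol z_{N+1}\|$. For any fixed $\boldsymbol u$ we have $\mathbb E(\boldsymbol u^\top\boldsymbol z_j)^2\le\frac12(1+\|\boldsymbol w\|^2)\|\boldsymbol u\|^2$. By Cauchy–Schwarz, each of the $k$ summands therefore has mean absolute value at most $\|K\|\|Q\boldsymbol z_{N+1}\|\|\boldsymbol v\|(1+\|\boldsymbol w\|^2)$. $\square$

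## C Proofs for Section 3.3

**Proof of Theorem 3.3.** Identity (7) holds for arbitrary contents and for any row of $V$. Each of the $d$ coordinates of $\Delta\boldsymbol x_{N+1}$ is therefore at most

$$\frac{C_2\,\epsilon}{N+1}\sum_{j:\,\tau(j)\ne j}\|\boldsymbol x_j\|$$

in absolute value, which proves the first claim. If $\|A\|\le1$ and $\boldsymbol c=\boldsymbol 0$, then $\mathbb E\|\boldsymbol x_j\|\le\mathbb E\|\boldsymbol x_0\|\le\sqrt{d/2}$, which proves the second. $\square$
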